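\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Po}{\Pi^{\mathrm o}}
\newcommand{\Pm}{\Pi^{\mathrm m}}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\hx}{\widehat\xi}
\newcommand{\hX}{\widehat X}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bf\Large On the maxima of random fields with observations missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} The limit theorems of Mladenovi\'c and Piterbarg, Krajka, and Zheng and Tan for maxima of complete and incomplete samples assume that the observed set is independent of the data. We assume only that the data are missing at random in Rubin's sense, so that the observed set may depend on the observed values. For possibly nonstationary fields with continuous marginals, under a law of large numbers for exceedances and a condition on the conditional law of the overshoot, the known formula holds uniformly over all such mechanisms after two corrections. The observed proportion is replaced by an effective proportion, and the expectation is conditioned on the absence of exceedances. Under the same conditions we determine all limit laws of the observed and missing exceedances.

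For stationary Gaussian fields on cubes satisfying Berman's condition, the corrected formula holds for all mechanisms if and only if $\sigma^2(L)\log L\to\infty$. Here $\sigma^2(L)$ is the mean square error of interpolating one value from the others within distance $L$. When $\sigma^2(L)\log L$ has a finite limit, we again identify all limit laws. When the limit is zero, every splitting of the limiting Poisson process into observed and missing points occurs.

{\bf Key Words:} extreme value theory; random fields; missing at random; exceedance point processes; Gaussian interpolation

{\bf AMS Classification:} Primary 60G70; secondary 60G60, 60G55
\end{quote}

\section{Introduction}

Let $\{X_i,i\ge1\}$ be a stationary sequence whose maximum $M_n=\max_{i\le n}X_i$ satisfies $P(M_n\le a_n^{-1}x+b_n)\to G(x)$. Suppose that only the variables indexed by a random set $S_n\subseteq\{1,\dots,n\}$ are recorded, and put $\widetilde M_n=\max_{i\in S_n}X_i$. If $S_n$ is independent of the sequence and $|S_n|/n\to\lambda$ in probability, then under conditions of Leadbetter's type, for $x<y$,
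\begin{equation}\label{MPK}
P\big(\widetilde M_n\le a_n^{-1}x+b_n,\ M_n\le a_n^{-1}y+b_n\big)\to E\big[G^{\lambda}(x)G^{1-\lambda}(y)\big].
\end{equation}
This is due to \cite{MP} for constant $\lambda$ and to \cite{Kr} for random $\lambda$.

Gaussian sequences were treated by \cite{CP} and \cite{HPW}, their exceedance point processes by \cite{FTY}, and almost sure versions by \cite{TP}. For autoregressive and linear processes see \cite{GMS} and \cite{GM}. Nonstationary random fields were studied by \cite{PP} for constant $\lambda$ and by \cite{ZT} for random $\lambda$.

In all these results the observed set is deterministic or independent of the data. This excludes, for instance, an instrument that is switched off, or read more often, after a large reading. The standard assumption in statistics is the much weaker one of \cite{Ru}: the data are \emph{missing at random}, meaning that the probability of each pattern depends only on the values that it reveals. The practical importance of missing values and stopping rules for extremes is discussed by \cite{SN} and \cite{BST}. We know of no counterpart of (\ref{MPK}) under Rubin's assumption.

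This paper provides one. Under the conditions $\mathbf L$ and $\mathbf H$ defined below, Theorem 2.1 gives the correct form of (\ref{MPK}) uniformly over all mechanisms, and Theorem 2.2 lists all limit laws. For a stationary Gaussian field on cubes satisfying Berman's condition, Theorem 3.2 gives a necessary and sufficient condition for this formula. The condition concerns the interpolation error, and it can fail for a $1$-dependent field. If $\sigma^2(L)\log L\to\gamma\in[0,\infty]$, Theorems 2.2 and 3.3 together identify all limit laws for such a field. The three cases $\gamma=\infty$, $0<\gamma<\infty$ and $\gamma=0$ resemble those found by \cite{MY} for the product of the correlation and the logarithm.

We now fix the notation. Let $\mathbf X=\{X_i,i\in\mathbb Z_+^d\}$ have continuous marginal distribution functions $F_i$. Let $R_n$ be finite sets, such as rectangles, that eventually contain every site. Put $N=|R_n|$, $X_A=(X_i)_{i\in A}$ and $X_{-i}=X_{R_n\setminus\{i\}}$. Distances between sites are in the maximum norm. Fix weights $w_{n,i}>0$ with $\sum_{i\in R_n}w_{n,i}=1$ and $\max_iw_{n,i}\to0$, and choose levels with $P(X_i>u_{n,i}(s))=sw_{n,i}$. With
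$$\xi_i=\xi_{n,i}=(1-F_i(X_i))/w_{n,i},$$
the events $\{X_i>u_{n,i}(s)\}$ and $\{\xi_i\le s\}$ agree a.s. For an observed set $S_n\subseteq R_n$, the complete, observed and missing exceedance processes on $[0,\infty)$ are
$$\Pi_n=\sum_{i\in R_n}\delta_{\xi_i},\qquad \Po_n=\sum_{i\in S_n}\delta_{\xi_i},\qquad \Pm_n=\Pi_n-\Po_n .$$
For a point measure $\pi$ write $\pi(s)=\pi([0,s])$ and $\cE_\phi(\pi)=\prod_{x\in\pi}(1-\phi(x))$. A \emph{test function} is a step function $\phi:[0,\infty)\to[0,1]$ with bounded support. Point measures carry the vague topology, and $\Rightarrow$ denotes convergence in law.

\textbf{Definition 1.1.} A random set $S_n\subseteq R_n$ is a \emph{missing at random (MAR) mechanism} if there are measurable functions $g_A$ with values in $[0,1]$ such that
$$P(S_n=A\mid X_{R_n})=g_A(X_A)\quad\text{a.s., for every }A\subseteq R_n .$$
It is \emph{sequential} if sites are observed one at a time, and the next site, or the decision to stop, is a measurable function of the values already seen and of a random variable $U$ independent of $\mathbf X$.

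A sequential mechanism is MAR, since $\{S_n=A\}\in\sigma(U,X_A)$. The converse is false \citep{RG}. Let $\cG_n=\sigma(S_n,X_{S_n})$. Directly from the definition, for integrable $h=h(X_{R_n})$,
\begin{equation}\label{ign}
E[h\mid\cG_n]=E[h\mid X_A]\quad\text{on }\{S_n=A\}.
\end{equation}

\textbf{Definition 1.2.} Condition $\mathbf L$ holds if $\lim_{t\to\infty}\limsup_{n\to\infty}\beta_n(t)=0$, where $\beta_n(t)=E|\Pi_n(t)/t-1|$.

For large $n$ we have $E\Pi_n(t)=t$, so $\beta_n(t)=2E(1-\Pi_n(t)/t)_+$. Hence $\mathbf L$ holds whenever each $\Pi_n(t)$ has the usual Poisson limit.

\textbf{Definition 1.3.} Condition $\mathbf H$ holds if, for all $0<s<t$,
$$\Delta_n(s,t)=\sum_{i\in R_n}E\Big|P(\xi_i\le s\mid X_{-i})-\frac st\,P(\xi_i\le t\mid X_{-i})\Big|\to0 .$$

By Bayes' formula, for large $n$,
\begin{equation}\label{TV}
\Delta_n(s,t)=2s\sum_{i\in R_n}w_{n,i}\,d_{TV}\big(\mathcal L(X_{-i}\mid\xi_i\le s),\ \mathcal L(X_{-i}\mid\xi_i\le t)\big).
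\end{equation}
Thus $\mathbf H$ allows the other values to reveal that $X_i$ is extreme, provided they do not reveal how extreme it is.

\section{Main results}

Define the \emph{effective observed proportion} by
\begin{equation}\label{Lam}
\Lambda_n=\Big(1-\sum_{i\in R_n\setminus A}P\big(X_i>u_{n,i}(1)\mid X_A\big)\Big)_+\quad\text{on }\{S_n=A\}.
\end{equation}
It is computed from the observed data and the law of $\mathbf X$, without knowledge of the mechanism.

\textbf{Theorem 2.1.} {\sl Suppose that $\mathbf L$ and $\mathbf H$ hold. Below, suprema and error terms are over all MAR mechanisms.

(a) The missing exceedances are asymptotically Poisson with rate $1-\Lambda_n$, given the observed data: for every test function $\phi$,
$$\sup_{S_n}E\Big|E[\cE_\phi(\Pm_n)\mid\cG_n]-e^{-(1-\Lambda_n)\int\phi}\Big|\to0 .$$

(b) For $0\le\tau\le\kappa$, uniformly in $S_n$,
\begin{equation}\label{main}
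P\Big(\bigcap_{i\in S_n}\{X_i\le u_{n,i}(\kappa)\},\bigcap_{i\in R_n}\{X_i\le u_{n,i}(\tau)\}\Big)
=E\Big[e^{-\Lambda_n\kappa}e^{-(1-\Lambda_n)\tau}\,\Big|\,\Pi_n(\kappa)=0\Big]+o(1).
\end{equation}

(c) $\displaystyle\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{S_n}E\big|\Lambda_n-\Po_n(t)/t\big|=0$.}

\textbf{Corollary 2.1.} {\sl Suppose that $\mathbf L$ and $\mathbf H$ hold, that the $S_n$ are MAR, and that $\Lambda_n\to\lambda$ in probability for a random variable $\lambda$. Then the left side of (\ref{main}) tends to $E[e^{-\lambda\kappa}e^{-(1-\lambda)\tau}]$.}

\textbf{Remark 2.1.} 1) Taking $S_n=\emptyset$ shows that $\Pi_n$ converges to a unit rate Poisson process. So the conditions exclude clustering, although no mixing is assumed.

2) The conditioning in (\ref{main}) cannot be dropped. Observe an i.i.d.\ sequence, with equal weights, up to its first exceedance of $u_{n,i}(\kappa)$. For $\tau=0$ the left side tends to $e^{-\kappa}$, while $Ee^{-\Lambda_n\kappa}$ has a larger limit.

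3) The proof rests on an approximate form of the identity of \cite{Me}, in the spirit of \cite{BB}. The idea that invariance of a conditional intensity forces a mixed Poisson structure goes back to \cite{Pa74} and \cite{Ka}.

Call a law \emph{attainable} if it is the limit, along a subsequence, for some sequence of mechanisms. The constructions in Theorems 2.2 and 3.3 converge along the full sequence. By Theorem 2.1(a), if $(\Lambda_n,\Po_n)\Rightarrow(\Lambda,\Po)$, then $\Pm_n$ converges jointly to a process that is conditionally Poisson with rate $1-\Lambda$. It remains to describe $(\Lambda,\Po)$.

\textbf{Theorem 2.2.} {\sl Suppose that $\mathbf L$ and $\mathbf H$ hold. Let $\Lambda\in[0,1]$ be a random variable and $\Po$ a point process on $[0,\infty)$.

(a) The law of $(\Lambda,\Po)$ is attainable for $(\Lambda_n,\Po_n)$ by MAR mechanisms if and only if
\begin{equation}\label{wald}
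E\big[e^{\Lambda\int\phi}\,\cE_\phi(\Po)\big]=1\quad\text{for every test function }\phi .
\end{equation}

(b) It is attainable by sequential mechanisms if and only if it is the law of some $(T,\cN_T)$. Here $\cN$ is a unit rate Poisson process on $[0,1]\times[0,\infty)$, $\cN_a=\cN([0,a]\times\cdot)$, and $T\in[0,1]$ is a stopping time of a filtration for which $(\cN_a)$ is adapted with increments independent of the past.}

\textbf{Remark 2.2.} Identities like (\ref{wald}) are familiar for stopping sets of an exact Poisson process \citep{Zu,LM}. The proof of (b) is a time change argument, as in \cite{Pa72}.

The class in (a) is strictly larger than that in (b). Fix $t>0$. Give probability $2^{1-N}$ to each $A$ containing exactly one site with $\xi_i\le t$, and give the remaining probability to $R_n$. If $\Pi_n(t)=k$, the first part has mass $k2^{1-k}\le1$, so this is a MAR mechanism. In that part each site with $\xi_i>t$ is kept independently with probability $1/2$. By Theorem 2.1(c), the limit has $P(\Lambda=\frac12,\Po(t)=1)=te^{-t/2}$. For a stopping time this probability is at most $P(\cN_{1/2}(t)=1)=\frac t2e^{-t/2}$.

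\textbf{Example 2.1.} Independent variables satisfy $\mathbf L$ and $\mathbf H$, and $\Lambda_n=\sum_{i\in S_n}w_{n,i}$. With equal weights, the classical limit therefore holds for all MAR mechanisms such that $|S_n|/N\to\lambda$ in probability. With unequal weights, the weighted proportion is needed even for deterministic patterns. If even and odd sites have weights in the ratio $3:1$ and the even sites are observed, then $|S_n|/N\to1/2$ but $\Lambda_n\to3/4$. Theorem 2.1 of \cite{ZT} needs this correction.

\textbf{Example 2.2.} Let $X_i=V_iZ_i$ on cubes, with $w_{n,i}=1/N$. Assume that $V$ is positive, stationary and ergodic, and that the $Z_i$ are i.i.d., continuous and independent of $V$. Assume that their right tail is regularly varying with index $-\alpha<0$, and that $EV_i^{\alpha'}<\infty$ for some $\alpha'>\alpha$. Potter's bounds and dominated convergence give $NP(\xi_i\le s\mid V)\to sV_i^\alpha/EV_i^\alpha$ in $L^1$. This yields $\mathbf H$. It also yields $\mathbf L$, by the ergodic theorem and independence given $V$.

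\section{Applications}

In this section $w_{n,i}=1/N$, and the common level is denoted by $u_n(s)$. Let $\mathbf Y$ be a standard Gaussian field whose correlations satisfy Berman's condition
\begin{equation}\label{berman}
|r_{ij}|\le\rho(|i-j|)\quad(i\ne j),\qquad \sup_{k\ge1}\rho(k)<1,\qquad \rho(k)\log k\to0 .
\end{equation}
From $\ell$ independent copies $\mathbf Y^1,\dots,\mathbf Y^\ell$ form $\chi_i=(\sum_k(Y_i^k)^2)^{1/2}$, and let $O_i^{(r)}$ be the $r$th largest of $Y_i^1,\dots,Y_i^\ell$.

\textbf{Theorem 3.1.} {\sl Assume (\ref{berman}), put $\sigma_{n,i}^2=\Var(Y_i\mid Y_{-i})$, and suppose that
\begin{equation}\label{dual}
N^{-1}\#\{i\in R_n:\ \sigma_{n,i}^2\log N\le C\}\to0\quad\text{for every }C .
\end{equation}
Then each of the fields $\mathbf Y$, $\chi$ and $O^{(r)}$ satisfies $\mathbf L$ and $\mathbf H$, so the results of Section 2 apply to it.}

For $\mathbf Y$ itself, the summands in (\ref{Lam}) are normal tail probabilities computed from the kriging means and variances of the missing values.

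For the rest of the section, $\mathbf X$ is a stationary standard Gaussian field on $\mathbb Z^d$ with correlations $r_j$, and
\begin{equation}\label{stat}
r_j\log|j|\to0\quad(|j|\to\infty),\qquad R_n=\{1,\dots,n\}^d .
\end{equation}
This implies (\ref{berman}). Let $M_n$ and $\widetilde M_n$ be the maxima over $R_n$ and $S_n$, and put
$$\sigma^2(L)=\Var\big(X_0\mid X_j,\ 0<|j|\le L\big).$$

\textbf{Theorem 3.2.} {\sl Under (\ref{stat}) the following are equivalent.

(i) $\sigma^2(L)\log L\to\infty$.

(ii) For every sequence of MAR mechanisms, (\ref{main}) holds for all $0\le\tau\le\kappa$ with some random variables $\Lambda_n\in[0,1]$.

(iii) $P(\widetilde M_n<M_n)\to0$ for every sequence of MAR mechanisms that omit at most one site.

\noindent When they hold, $\mathbf L$ and $\mathbf H$ hold and $\Lambda_n$ may be taken as in (\ref{Lam}). Formula (\ref{main}) holds with $|S_n|/N$ in place of $\Lambda_n$ for all MAR mechanisms if and only if the $X_i$ are independent. All these assertions remain true with ``sequential'' in place of ``MAR''.}

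We next describe the limits when $\sigma^2(L)\log L\to\gamma<\infty$. Put $v=2d\gamma$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process, and let $Z_1,Z_2,\dots$ be standard normal variables, independent of each other and of $\Gamma$. The points
$$\zeta_k=\Gamma_k\exp(v/2-\sqrt v\,Z_k)$$
again form a unit rate Poisson process. In the limit, $\Gamma_k$ will be the interpolated value at an extreme site and $\zeta_k$ the true value. Consider any $p\ge1$ and any random set $B\subseteq[p]=\{1,\dots,p\}$ such that
\begin{equation}\label{limMAR}
P(B=b\mid\Gamma,Z)=g_b(\Gamma_1,\dots,\Gamma_p,Z_b),\qquad b\subseteq[p].
\end{equation}
Set $\Pm=\sum_{k\in[p]\setminus B}\delta_{\zeta_k}$ and $\Po=\sum_k\delta_{\zeta_k}-\Pm$. Let $\mathcal C_v$ be the weak closure of the resulting laws of $(\Po,\Pm)$.

\textbf{Theorem 3.3.} {\sl Assume (\ref{stat}) and $\sigma^2(L)\log L\to\gamma<\infty$.

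(a) If $\gamma=0$, the laws attainable for $(\Po_n,\Pm_n)$ by MAR mechanisms are exactly the laws of pairs of point processes whose sum is a unit rate Poisson process. All are attainable sequentially.

(b) If $\gamma>0$, the laws attainable by MAR mechanisms are exactly those in $\mathcal C_v$. The sequentially attainable laws are obtained in the same way from sets $B$ chosen sequentially from $Z_1,\dots,Z_p$, with $\Gamma_1,\dots,\Gamma_p$ known.}

The mean measure of a limit $\Pm$ has a density $q\le1$. The value $q(s)$ is the limiting probability that an extreme of height $u_n(s)$ is missing.

\textbf{Corollary 3.1.} {\sl Assume (\ref{stat}) and $\sigma^2(L)\log L\to\gamma\in[0,\infty]$. The densities $q$ attainable by MAR mechanisms are exactly:
\begin{itemize}
\item the constants in $[0,1]$, if $\gamma=\infty$;
\item the functions $q(s)=E\psi(se^{\sqrt{2d\gamma}\,Z_1})$ with $\psi$ measurable and $0\le\psi\le1$, if $0<\gamma<\infty$;
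\item all measurable functions with values in $[0,1]$, if $\gamma=0$.
\end{itemize}}

\textbf{Example 3.1.} If $\mathbf X$ has a spectral density with integrable reciprocal, then $\inf_L\sigma^2(L)>0$ by Kolmogorov's interpolation formula, so $\gamma=\infty$.

All three cases occur for $1$-dependent fields. Let $r_j=-1/(2d)$ at the $2d$ nearest neighbours of $0$, and $r_j=0$ at all other $j\ne0$. This is the normalized divergence of white noise on the edges. Its covariance matrix on $[-L,L]^d$ is $I-P$, where $P$ is the transition matrix of simple random walk killed on leaving the box. Hence $\sigma^{-2}(L)$ is the Green function of that walk at the origin. It equals $L+1$ for $d=1$, is asymptotic to $\frac2\pi\log L$ for $d=2$, and is bounded for $d\ge3$ \citep{LL}. Thus $\gamma=0$, $\pi/2$ and $\infty$, respectively.

\section{Auxiliary results and proofs}

Five lemmas precede the proofs of the theorems. We write $S=S_n$, and ``w.h.p.'' for ``with probability tending to one''. Sums over $i\notin S$ run over $R_n\setminus S$.

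\textbf{Lemma 4.1.} {\sl Suppose that $\mathbf L$ and $\mathbf H$ hold. Then Theorem 2.1(c) holds. Moreover, let $\phi$ be a test function supported in $[0,s]$. Let $\Psi(\pi)=\Psi(S,X_S,\pi)$ be measurable with $|\Psi|\le1$, and let it depend on $\pi$ only through its restriction to $[0,s]$. Then, uniformly over $\Psi$ and all MAR mechanisms,
\begin{equation}\label{mecke}
E\sum_{i\notin S}\phi(\xi_i)\Psi(\Pm_n-\delta_{\xi_i})=\Big(\int\phi\Big)E\big[(1-\Lambda_n)\Psi(\Pm_n)\big]+o(1).
\end{equation}}

\textbf{Proof.} By linearity we may take $\phi=\1_{[0,a]}$ with $0<a\le s$. Let $t>s$, and put
$$Q_i=\sum_{A\not\ni i}g_A(X_A)\,\Psi\Big(A,X_A,\sum_{j\notin A\cup\{i\}}\delta_{\xi_j}\Big).$$
This is a function of $X_{-i}$, and $|Q_i|\le\sum_Ag_A(X_A)=1$ a.s. The left side of (\ref{mecke}) equals $\sum_iE[\1\{\xi_i\le a\}Q_i]$. Conditioning the $i$th term on $X_{-i}$ shows that this is within $\Delta_n(a,t)$ of
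$$\frac at\sum_iE[\1\{\xi_i\le t\}Q_i]=\frac at\,E\sum_{i\notin S}\1\{\xi_i\le t\}\Psi(\Pm_n-\delta_{\xi_i}).$$
Removing $\delta_{\xi_i}$ changes $\Psi$ only if $\xi_i\le s$. Since $E\Pi_n(s)\le s$, the last expression is within $2s^2/t$ of $aE[t^{-1}\Pm_n(t)\Psi(\Pm_n)]$.

The variable $W_t=(1-\Po_n(t)/t)_+$ is $\cG_n$-measurable, and $|\Pm_n(t)/t-W_t|\le|\Pi_n(t)/t-1|$. Therefore
\begin{equation}\label{mecke2}
\Big|E\sum_{i\notin S}\1\{\xi_i\le a\}\Psi(\Pm_n-\delta_{\xi_i})-aE[W_t\Psi(\Pm_n)]\Big|\le\Delta_n(a,t)+\frac{2s^2}t+s\beta_n(t).
\end{equation}
Apply this with $a=s=1$ and with $\Psi$ the sign of $E[\Pm_n(1)\mid\cG_n]-W_t$. By (\ref{ign}), $1-\Lambda_n=\min\{1,E[\Pm_n(1)\mid\cG_n]\}$. As $W_t\le1$, we obtain for $t>1$
\begin{equation}\label{LW}
E|1-\Lambda_n-W_t|\le\Delta_n(1,t)+2/t+\beta_n(t).
\end{equation}
Insert (\ref{LW}) into (\ref{mecke2}), and let $n\to\infty$ and then $t\to\infty$. This gives (\ref{mecke}). Since $E|1-W_t-\Po_n(t)/t|\le\beta_n(t)$, (\ref{LW}) also gives Theorem 2.1(c). \hfill$\Box$

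The next lemma is classical in substance.

\textbf{Lemma 4.2.} {\sl Assume (\ref{berman}). For each of $\mathbf Y$, $\chi$, $O^{(r)}$, each $t>0$, and any sets $D_n$ of ordered pairs of distinct sites of $R_n$,
\begin{equation}\label{pairs}
\sum_{(i,j)\in D_n}P(\xi_i\le t,\xi_j\le t)\le t^2|D_n|/N^2+o(1).
\end{equation}
For $\mathbf Y$, the process $\Pi_n$ converges to a unit rate Poisson process.}

\textbf{Proof.} If $V,V'$ are jointly Gaussian standard vectors with cross-covariance $rI$, then $Ef(V)g(V')\le\|f\|_{1+|r|}\|g\|_{1+|r|}$ \citep{Ne}. So each summand is at most $(t/N)^{2/(1+|r_{ij}|)}$. Let $\bar\rho=\sup\rho<1$. Pairs within distance $N^\theta$ contribute $O(N^{1+\theta d-2/(1+\bar\rho)})$, which tends to $0$ for small $\theta>0$. For the other pairs $|r_{ij}|\log N\to0$ uniformly, so each summand is at most $(1+o(1))t^2/N^2$.

For levels $y_i\ge u_n(t)$, the Normal Comparison Lemma \citep[Theorem 4.2.1]{LLR} gives
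$$\Big|P\Big(\bigcap_i\{Y_i\le y_i\}\Big)-\prod_i\Phi(y_i)\Big|\le C\sum_{i\ne j}|r_{ij}|\,e^{-u_n(t)^2/(1+|r_{ij}|)} .$$
Since $e^{-u_n(t)^2}=O(N^{-2}\log N)$, the same splitting shows that this tends to $0$. Take $y_i=u_n(T_i)$, with $T_i\in[0,t]$ i.i.d.\ and independent of $\mathbf Y$. We get $E\cE_\phi(\Pi_n)\to e^{-\int\phi}$ for $\phi(x)=P(T_i\ge x)$, hence for all nonincreasing test functions. These determine the joint generating function of the counts in finitely many intervals on an open set, which identifies the limit. \hfill$\Box$

In Lemmas 4.3--4.5 we assume (\ref{stat}), and write $u=u_n(1)$ and $\bPhi=1-\Phi$. Then $u^2\sim2d\log n$, and
\begin{equation}\label{tail}
N\bPhi(u+y/u)\to e^{-y}\quad\text{locally uniformly in }y .
\end{equation}
Let $R_n^L$ be the set of sites $i$ such that all sites within distance $L$ of $i$ lie in $R_n$. An \emph{$L$-hole} is an unobserved site $i\in R_n^L$ such that all other sites within distance $L$ of $i$ are observed.

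\textbf{Lemma 4.3.} {\sl Suppose that the $X_i$ are not independent. There are $\theta\in(0,1)$ and nonrandomized sequential mechanisms such that $|S_n|/N\to1$ in probability and, for each $s$, w.h.p.\ every site with $\xi_i\le s$ is an $n^\theta$-hole.}

\textbf{Proof.} Let $\prec$ be the lexicographic order, and fix $k\prec0$ with $r_k\ne0$. For each $m\ne0$ there is $j\prec0$ with $r_{j+m}\ne r_j$. If $m\succ0$, take $j=-m$. If $m\prec0$ and there were no such $j$, then $r_k=r_{k+lm}\to0$ as $l\to\infty$, which is impossible. For all large $|m|$ we have $|r_{k+m}-r_k|\ge|r_k|/2$. Hence there are a finite set $F\subset\{j\prec0\}$ containing $k$ and a number $\eta>0$ such that
\begin{equation}\label{sign}
|r_k|\ge3\eta,\qquad \max_{j\in F}|r_{j+m}-r_j|\ge3\eta\quad\text{for all }m\neq0 .
\end{equation}

Call $i$ \emph{suspect} if $i+F\subseteq R_n$ and $|X_{i+j}-r_ju|\le\eta u$ for all $j\in F$. Scan $R_n$ in lexicographic order. Skip $i$ if all sites of $i+F$ have been observed and $i$ is suspect; otherwise observe $i$. This is sequential. A site is suspect with probability at most $\bPhi(2\eta u)\to0$, so $|S_n|/N\to1$.

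Let $0<\theta<\eta^2/4$ and $i\in R_n^{2n^\theta}$. Condition on $X_i=x$, where $|x-u|\le1$. Then $X_{i+l}$ is normal with mean $r_lx$ and variance at most $1$. So, except with probability $O(n^{\theta d}e^{-\eta^2u^2/8})=o(1)$,
$$|X_{i+l}-r_lu|\le\eta u\quad\text{for all }|l|\le2n^\theta .$$
On this event $i$ is suspect. By (\ref{sign}), no site $i+m$ with $0<|m|\le n^\theta$ is suspect. All these sites are therefore observed, and $i$ is skipped.

The expected number of sites with $\xi_i\le s$ is at most $s$. The expected number of them that lie outside $R_n^{2n^\theta}$ or have $|X_i-u|>1$ tends to $0$. A first moment bound completes the proof. \hfill$\Box$

For $i\in R_n^L$ and $\sigma(L)<1$ put
$$\hX_i^L=E[X_i\mid X_j,\ 0<|j-i|\le L],\qquad \hx_i^L=N\bPhi\Big(\hX_i^L\big/\sqrt{1-\sigma^2(L)}\Big).$$
The variable $\hx^L_i$ is uniform on $(0,N)$, so
\begin{equation}\label{first}
E\#\{i\in R_n^L:\hx_i^L\le s\}\le s .
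\end{equation}
At an $L$-hole, $\hx_i^L$ is known from the observed values.

\textbf{Lemma 4.4.} {\sl Let $L=L_n$ satisfy $u\sigma(L)\le C$ along a sequence of $n$, where $C>0$. For $K>e^{C^2}$ put $\delta(K)=\bPhi((\log K-C^2)/C)$. For every $s>0$, along that sequence,
$$E\#\{i\in R_n^L:\xi_i\le s,\ \hx_i^L\ge Ks\}=E\#\{i\in R_n^L:\hx_i^L\le s,\ \xi_i\ge Ks\}\le s\delta(K)+o(1).$$}

\textbf{Proof.} Write $\sigma=\sigma(L)$ and $V=\hX_i^L/\sqrt{1-\sigma^2}$. The pair $(X_i,V)$ is standard bivariate normal, hence exchangeable. This gives the equality. Also $V=\sqrt{1-\sigma^2}X_i+\sigma W$, with $W$ standard normal and independent of $X_i$. If $X_i\ge u_n(s)$ and $V\le u_n(Ks)$, then by (\ref{tail})
$$-u\sigma W\ge u\big(u_n(s)-u_n(Ks)\big)-\sigma^2u\,u_n(s)\ge\log K-C^2-o(1).$$
The bound follows. \hfill$\Box$

\textbf{Lemma 4.5.} {\sl Suppose that $\sigma^2(L)\log L\to\gamma<\infty$. Take $L=\lfloor n/\log n\rfloor$ and drop the superscript $L$. For each $p\ge1$ there are nonrandomized sequential mechanisms with the following properties; $\cO_n$ denotes the $\sigma$-field of the data they observe. W.h.p.\ the unobserved set consists of $p$ $L$-holes $J_1,\dots,J_p$, listed in increasing order of $\hx$; otherwise it is empty. Moreover:

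(a) For every $s$, $\lim_{p\to\infty}\limsup_nP(\xi_i\le s\text{ for some observed }i)=0$.

(b) For $k\le p$, $\ \xi_{J_k}=\hx_{J_k}\exp\{v/2-u(X_{J_k}-\hX_{J_k})+o_P(1)\}$. If $\gamma=0$, then $\xi_{J_k}/\hx_{J_k}\to1$ in probability.

(c) Let $\gamma>0$ and $Z_{n,k}=(X_{J_k}-\hX_{J_k})/\sigma(L)$. Given $\cO_n$, the vector $(Z_{n,k})_{k\le p}$ is nondegenerate Gaussian, and its total variation distance from $N(0,I_p)$ tends to $0$ in probability.

(d) $(\hx_{J_k})_{k\le p}\Rightarrow(\Gamma_k)_{k\le p}$.}

\textbf{Proof.} \emph{Construction.} The field is not independent, so we first run the mechanism of Lemma 4.3. Put $L'=\lfloor n^\theta\rfloor$. Then $u\sigma(L')$ is bounded and $u^2\sigma^2(L)\to v$, so Lemma 4.4 applies at both radii.

In a second round, observe everything except the $L'$-holes with $\hx_i^{L'}\le T_n$, where $T_n$ is chosen as follows. Since $L=o(n)$, (\ref{pairs}) shows that for fixed $s$, w.h.p.\ the sites with $\xi_i\le s$ lie in $R_n^L$ and are more than $L$ apart. By Lemma 4.4 the same holds for the sites with $\hx_i^{L'}\le T$, for each fixed $T$. It therefore holds for some $T_n\to\infty$.

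After the second round, w.h.p.\ all unobserved sites are $L$-holes. For fixed $s$, Lemmas 4.3 and 4.4 show that w.h.p.\ they include every site with $\xi_i\le s$. By Lemma 4.4 again, w.h.p.\ they include every site with $\hx_i\le s$. In a third round, if all unobserved sites are $L$-holes and there are at least $p$ of them, leave unobserved only the $p$ with the smallest $\hx_i$. Otherwise observe everything.

List $R_n^L$ as $I_1,I_2,\dots$ in increasing order of $\hx_i$, breaking all ties lexicographically. The Poisson limit of $\Pi_n$ and Lemma 4.4 show that $\hx_{I_p}$ is bounded in probability. By (\ref{first}), $1/\hx_{I_1}$ is also bounded in probability. Hence w.h.p.\ the construction succeeds and $J_k=I_k$ for $k\le p$.

\emph{Proof of (a).} By Lemma 4.4, (\ref{first}) and Markov's inequality, the upper limit in $n$ is at most $s\delta(K)+Ks/p$. Let $p\to\infty$ and then $K\to\infty$.

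\emph{Proof of (b).} The variable $u(X_i-\hX_i)$ is independent of $\hx_i$ and has variance $v+o(1)$. A first moment bound shows that $u(X_{I_k}-\hX_{I_k})$ is tight, and that it tends to $0$ if $v=0$. Also $u\hX_{I_k}\{(1-\sigma^2(L))^{-1/2}-1\}\to v/2$ in probability. Now use (\ref{tail}).

\emph{Proof of (c).} Put $e_i=(X_i-\hX_i)/\sigma(L)$ and $\mu_i=E[e_i\mid X_{-i}]$. Since $0<\gamma<\infty$,
$$\Var(e_i\mid X_{-i})\ge\sigma^2(n)/\sigma^2(L)=:1-\eta_n\to1 .$$
On the event that the set of holes is $J$, (\ref{ign}) shows that the law of $(e_i)_{i\in J}$ given $\cO_n$ is its Gaussian conditional law given $X_{R_n\setminus J}$. Let $(c_{ij})$ be its covariance matrix. Each $c_{ii}\le1$, and the variance of each coordinate given the others is at least $1-\eta_n>0$. So the matrix is nondegenerate, and $c_{ii}-c_{ij}^2/c_{jj}\ge1-\eta_n$ for $i\ne j$. Hence it tends to $I_p$.

It remains to treat the conditional mean. We have $\Var\mu_i\le\eta_n$. Also $\operatorname{Cov}(\mu_i,\hX_i)=\operatorname{Cov}(e_i,\hX_i)=0$, so $\mu_i$ is independent of $\hx_i$. Thus
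$$P(\hx_i\le T\text{ and }|\mu_i|>\epsilon\text{ for some }i)\le T\eta_n/\epsilon^2,$$
and $\mu_{J_k}\to0$ in probability. Given $\cO_n$, the variable $\mu_{J_k}$ is normal, possibly degenerate, with the same mean as $Z_{n,k}$. Therefore
$$P\big(|E[Z_{n,k}\mid\cO_n]|>\epsilon\big)\le2P(|\mu_{J_k}|>\epsilon)\to0 .$$

\emph{Proof of (d).} Let $(\Gamma_k')_{k\ge1}$ be a subsequential limit of $(\hx_{I_k})_{k\ge1}$. By (\ref{first}), $0<\Gamma_k'\uparrow\infty$. Parts (a)--(c), applied for all $p$, show that $\Pi_n$ converges along this subsequence to the process with points $\Gamma_k'e^{v/2-\sqrt vZ_k}$, where $Z$ is independent of $\Gamma'$. By Lemma 4.2 this process is unit rate Poisson. If $v=0$ we are done.

Let $v>0$. The $l$th factorial moment measures of $\{\log\Gamma'_k\}$ and $\{\log\Gamma_k\}$ then have the same locally finite convolution with $N(0,vI_l)$. Such a convolution determines a measure $\alpha$, since its density at $y$ is a known positive factor times the Laplace transform $\int e^{x\cdot y/v}e^{-|x|_2^2/(2v)}\alpha(dx)$. So $\Gamma'$ has the factorial moment measures of a unit rate Poisson process, and these determine its law. \hfill$\Box$

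\textbf{Proof of Theorem 2.1.} Part (c) was proved in Lemma 4.1. For (a), let $I=\int\phi$, and let $Z$ be $\cG_n$-measurable with $|Z|\le1$. For $z\in[0,1]$ put
$$\Psi_z(\pi)=Ze^{z(1-\Lambda_n)I}\cE_{z\phi}(\pi),\qquad h(z)=E\Psi_z(\Pm_n).$$
Then $|\Psi_z|\le e^I$, and
$$h'(z)=I\,E[(1-\Lambda_n)\Psi_z(\Pm_n)]-E\sum_{i\notin S}\phi(\xi_i)\Psi_z(\Pm_n-\delta_{\xi_i}).$$
By (\ref{mecke}), $h'(z)\to0$ uniformly in $z$, $Z$ and $S$. Hence $h(1)-h(0)\to0$ uniformly. Taking the supremum over $Z$ gives
$$\sup_SE\big|e^{(1-\Lambda_n)I}E[\cE_\phi(\Pm_n)\mid\cG_n]-1\big|\to0,$$
which implies (a).

For (b), apply (a) first with $\phi=\1_{[0,\tau]}$ and then with $\phi=\1_{[0,\kappa]}$:
\begin{align*}
P(\Po_n(\kappa)=0,\ \Pm_n(\tau)=0)&=E\big[e^{-(1-\Lambda_n)\tau};\ \Po_n(\kappa)=0\big]+o(1)\\
&=E\big[e^{(1-\Lambda_n)(\kappa-\tau)};\ \Pi_n(\kappa)=0\big]+o(1).
\end{align*}
The case $S=\emptyset$ of (a) gives $P(\Pi_n(\kappa)=0)\to e^{-\kappa}$, and (\ref{main}) follows. \hfill$\Box$

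\textbf{Proof of Corollary 2.1.} Apply Theorem 2.1 to the mechanism that observes a fixed finite set $F$. By (c), its effective proportion tends to $0$. By (a), and since $P(\xi_{n,i}\le\kappa)\to0$ for $i\in F$, we get $P(\Pi_n(\kappa)=0\mid X_F)\to e^{-\kappa}$ in $L^1$.

For a bounded random variable $Z$, the variables $E[Z\mid X_F]$ approximate $E[Z\mid\mathbf X]$ in $L^1$ as $F$ increases. Hence $E[Z\mid\Pi_n(\kappa)=0]\to EZ$. Take $Z=e^{-\lambda\kappa-(1-\lambda)\tau}$ and use (\ref{main}). \hfill$\Box$

\textbf{Proof of Theorem 2.2.} All point processes below are tight, and their limits have mean measures bounded by Lebesgue measure. So $\cE_\phi$ is a.s.\ continuous at the limits.

\emph{(a), necessity.} By Theorem 2.1(a),
$$e^{-\int\phi}=\lim E\cE_\phi(\Pi_n)=\lim E\big[\cE_\phi(\Po_n)e^{-(1-\Lambda_n)\int\phi}\big].$$
This is (\ref{wald}).

\emph{(a), sufficiency.} Given $(\Lambda,\Po)$, let $\Pm$ be conditionally Poisson with rate $1-\Lambda$. By (\ref{wald}), $\Pi=\Po+\Pm$ is unit rate Poisson. Divide $[0,t]$ into intervals of equal length $h$. Let $\mathbf a$ and $\mathbf k$ denote vectors of counts of $\Po$ and $\Pi$ in these intervals, with sums $|\mathbf a|$ and $|\mathbf k|$. Put
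$$\nu_{\mathbf a}(d\lambda)=e^{\lambda t}h^{-|\mathbf a|}\prod_ja_j!\ P(\Lambda\in d\lambda,\ \Po\text{ has counts }\mathbf a).$$
By Bayes' formula, the conditional law of $(\Lambda,\mathbf a)$ given $\mathbf k$ is
\begin{equation}\label{bayes}
\prod_j\binom{k_j}{a_j}\,(1-\lambda)^{|\mathbf k|-|\mathbf a|}\,\nu_{\mathbf a}(d\lambda),\qquad \mathbf a\le\mathbf k .
\end{equation}

Define a mechanism as follows. Compute $\mathbf k$ from $\Pi_n$, and draw $(\lambda,\mathbf a)$ from (\ref{bayes}). Among the $k_j$ sites whose $\xi_i$ lies in the $j$th interval, observe a uniformly chosen set of $a_j$. Observe each site with $\xi_i>t$ independently with probability $\lambda$. If $\mathbf a=\mathbf a(X_A)$ is the vector of counts of $\sum_{i\in A}\delta_{\xi_i}$, the binomial coefficients cancel and
$$P(S=A\mid X_{R_n})=\int\lambda^{|A|-|\mathbf a|}(1-\lambda)^{N-|A|}\,\nu_{\mathbf a}(d\lambda).$$
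This depends only on $X_A$, so the mechanism is MAR.

The counts of $\Pi_n$ converge in total variation to those of $\Pi$. So $(\lambda,\mathbf a)$ has the required limit law. For $t'>t$ we have $E|\Po_n(t')-\lambda\Pi_n(t')|\le t+\sqrt{t'}$. By $\mathbf L$ and Theorem 2.1(c), $\Lambda_n-\lambda\to0$ in probability. Finally take $t=l$ and $h=2^{-l}$, and let $l=l_n\to\infty$ sufficiently slowly.

\emph{(b), necessity.} By $\mathbf L$ and Theorem 2.1(c), choose $t_n\to\infty$ such that $\beta_n(t_n)\to0$ and $\sup_SE|\Lambda_n-\Po_n(t_n)/t_n|\to0$. After the given mechanism stops, continue observing in a fixed order until $R_n$ is exhausted. Put
$$a_i=1\wedge\frac{\#\{j\text{ observed before }i:\ \xi_j\le t_n\}}{t_n},\qquad \Lambda_n'=1\wedge\frac{\Po_n(t_n)}{t_n},\qquad \cN^{(n)}=\sum_{i\in R_n}\delta_{(a_i,\xi_i)} .$$
Then $\Lambda_n'-\Lambda_n\to0$ in probability, and $a_i\le\Lambda_n'$ for $i\in S$.

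For $a\in[0,1]$, the set $S^a=\{i:a_i<a\}$ is a sequential mechanism. It contains $\min\{\lceil at_n\rceil,\Pi_n(t_n)\}$ sites with $\xi_i\le t_n$, so its effective proportion tends to $a$. By uniformity, Theorem 2.1(a) may be applied for each value of $U$. This gives
\begin{equation}\label{clock}
E\Big[\prod_{i:\,a_i\ge a}(1-\phi(\xi_i))\,\Big|\,U,S^a,X_{S^a}\Big]\to e^{-(1-a)\int\phi}\quad\text{in }L^1 .
\end{equation}
The conditioning variables determine $\Lambda_n'\wedge a$ and the restriction of $\cN^{(n)}$ to $[0,a)\times[0,\infty)$. Also, (\ref{mecke}) with $\Psi=1$ gives $E\cN^{(n)}([a,1]\times[0,s])\to(1-a)s$.

Let $(\Lambda,\Po,\cN)$ be a subsequential limit of $(\Lambda_n',\Po_n,\cN^{(n)})$. Let $\mathcal F_a$ be generated by $\Lambda\wedge a$ and $(\cN_b)_{b\le a}$. From (\ref{clock}),
$$E[\cE_\phi(\cN_1-\cN_a)\mid\mathcal F_a]=e^{-(1-a)\int\phi}.$$
For $b>a$, conditioning first on $\mathcal F_b$ yields $E[\cE_\phi(\cN_b-\cN_a)\mid\mathcal F_a]=e^{-(b-a)\int\phi}$. Thus $\cN$ is unit rate Poisson, and its increments after $a$ are independent of $\mathcal F_a$. By right continuity they are independent of $\mathcal F_{a+}$. Moreover $\Lambda$ is a stopping time of $(\mathcal F_{a+})$.

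We have $\Po\le\cN_\Lambda$. Both $(\Lambda,\Po)$ and $(\Lambda,\cN_\Lambda)$ satisfy (\ref{wald}), the first by (a) and the second by optional stopping. Taking $\phi=\frac12\1_{[0,s]}$ for all $s$ shows that $\Po=\cN_\Lambda$ a.s.

\emph{(b), sufficiency.} Rounding $T$ upwards and using right continuity, we may assume that $T\in\{1/m,2/m,\dots,1\}$. Fix intervals as in (a), and let $C_j$ be the vector of counts of $\cN_{j/m}-\cN_{(j-1)/m}$. Assign the sites independently and uniformly to $m$ groups, and observe the groups in turn. After group $j$, stop with probability
$$P(T=j/m\mid T\ge j/m,\ C_1,\dots,C_j),$$
evaluated at the observed counts of the first $j$ groups.

The counts of the groups converge in total variation to $(C_j)$. Since $C_j$ is independent of $(C_1,\dots,C_{j-1},\1\{T\ge j/m\})$, the stopping index and the observed counts have the required limit law. As in (a), Theorem 2.1(c) shows that $\Lambda_n$ differs from the stopping index divided by $m$ by $o_P(1)$. A diagonal argument completes the proof. \hfill$\Box$

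\textbf{Proof of Theorem 3.1.} By (\ref{pairs}), $\limsup_n\Var\Pi_n(t)\le t$, which gives $\mathbf L$.

For $\mathbf H$, put $V_i=(Y_i^1,\dots,Y_i^\ell)$, with $\ell=1$ for the field $\mathbf Y$. Let $\nu_y$ be the law of $V_{-i}$ given $V_i=y$, and let $\sigma=\sigma_{n,i}>0$. The vectors $V_i$ and $V_{-i}$ are conditionally independent given $E[V_i\mid V_{-i}]$. Given $V_i=y$, this conditional mean has law $N((1-\sigma^2)y,\sigma^2(1-\sigma^2)I)$. Therefore
\begin{equation}\label{shift}
d_{TV}(\nu_y,\nu_{y'})\le|y-y'|_2/\sigma_{n,i}.
\end{equation}

For all three fields, $u_n(s)\asymp\sqrt{\log N}$ and $u_n(s)-u_n(t)=O((\log N)^{-1/2})$, and the overshoot over either level is $O_P((\log N)^{-1/2})$. Hence the laws of $V_i$ given $\xi_i\le s$ and given $\xi_i\le t$ have a coupling $(y,y')$, not depending on $i$, such that $|y-y'|_2\sqrt{\log N}$ is tight. For $\mathbf Y$, any coupling will do. For $\chi$, use the same direction for $y$ and $y'$. For $O^{(r)}$, w.h.p.\ exactly $r$ coordinates exceed the level, and we use the same $r$ labels. The other coordinates converge in total variation to independent standard normals, so they can be made to agree w.h.p.

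By (\ref{TV}) and (\ref{shift}),
$$\Delta_n(s,t)\le\frac{2s}N\sum_{i\in R_n}E\min\{1,|y-y'|_2/\sigma_{n,i}\},$$
where a term with $\sigma_{n,i}=0$ is read as $1$. This tends to $0$ by (\ref{dual}). \hfill$\Box$

\textbf{Proof of Theorem 3.2.} Assume (i). Since $\sigma_{n,i}\ge\sigma(n)$, Theorem 3.1 gives $\mathbf L$ and $\mathbf H$, and Theorem 2.1 gives (ii). If at most one site is omitted, then $\Lambda_n\to1$ by Theorem 2.1(c), and $P(\Pm_n(s)>0)\to0$ by Theorem 2.1(a). Hence $\limsup P(\widetilde M_n<M_n)\le e^{-s}$ for every $s$. This is (iii).

Suppose that (i) fails. We construct sequential mechanisms violating both (ii) and (iii). The product $\sigma^2(L)\log L$ is bounded along some sequence $L\to\infty$, so the field is not independent. With $\theta$ from Lemma 4.3, put $n=\lceil L^{1/\theta}\rceil$. Along these $n$ we have $L\le n^\theta$ and $u\sigma(L)\le C$. For other $n$, observe everything.

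Run the mechanism of Lemma 4.3. Call an $L$-hole a \emph{candidate} if $1/T\le\hx_i^L\le T$. Leave one uniformly chosen candidate unobserved, if there is one, and observe all other sites. By Lemmas 4.2--4.4 and (\ref{first}), the site of the maximum fails to be a candidate with probability at most
$$e^{-s}+s\delta(T/s)+1/T+o(1).$$
Fix $s$ and then $T$ so that this is eventually below $1/4$. By (\ref{first}), there are more than $4T$ candidates with probability at most $1/4$. So the maximum is omitted with probability at least $1/(8T)$ for large $n$ in the sequence. Thus (iii) fails.

Pass to a further subsequence on which $(\Po_n,\Pm_n)\Rightarrow(\Po,\Pm)$. The sum is Poisson, and its smallest point belongs to $\Pm$ with positive probability. Hence, for some $\kappa>0$, the function
$$h(\tau)=P(\Po(\kappa)=0,\ \Pm(\tau)=0),\qquad 0\le\tau\le\kappa,$$
satisfies $h(0)>h(\kappa)$. It is the limit of the left side of (\ref{main}). The right side is convex in $\tau$ for any choice of $\Lambda_n$. If (ii) held, $h$ would be convex, and Lemma 4.4 would give, for small $\tau>0$,
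$$0<\frac{h(0)-h(\kappa)}\kappa\le\frac{h(0)-h(\tau)}\tau\le\limsup_n\frac{E\Pm_n(\tau)}\tau\le\delta\Big(\frac1{T\tau}\Big).$$
The last term tends to $0$ as $\tau\to0$. So (ii) fails.

Finally, for independent variables $\Lambda_n=|S_n|/N$. For any other field, the mechanisms of Lemma 4.3 have $|S_n|/N\to1$ and $P(\Po_n(\kappa)=0)\to1$. This contradicts (\ref{main}) with $\tau=0$ and $|S_n|/N$ in place of $\Lambda_n$. \hfill$\Box$

\textbf{Proof of Theorem 3.3.} Fix $s$ and $\epsilon>0$. By Lemma 4.5(a), for large $p$ and then large $n$, all points of $\Pi_n$ in $[0,s]$ come from $J_1,\dots,J_p$, except with probability $\epsilon$. Likewise $\zeta_k>s$ for all $k>p$, except with probability $\epsilon$. A set $B$ as in (\ref{limMAR}) extends to any larger $p$ by declaring the new indices observed. By a diagonal argument, it therefore suffices, for each fixed $p$, to match asymptotically the laws of
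\begin{equation}\label{match}
\big((\xi_{J_k})_{k\le p},\ \{k:J_k\in S_n\}\big)\qquad\text{and}\qquad\big((\zeta_k)_{k\le p},\ B\big).
\end{equation}
By Lemma 4.5(d) and Skorokhod's representation, we can generate from $\cO_n$ and independent randomness a vector $(\Gamma_k)_{k\le p}$ with the exact limit law, such that $\hx_{J_k}-\Gamma_k\to0$ in probability. On the event that the construction in Lemma 4.5 fails, we take $B=[p]$.

(a) Necessity follows from Lemma 4.2. Conversely, let $\Po+\Pm=\sum_k\delta_{\Gamma_k}$ be a splitting of a unit rate Poisson process. Run the mechanism of Lemma 4.5 and generate $\Gamma_1,\dots,\Gamma_p$. Draw $B$ from the conditional law of $\{k\le p:\Gamma_k\in\Po\}$ given these values, and observe $J_k$ for $k\in B$. This is sequential. By Lemma 4.5(b), the laws in (\ref{match}) agree in the limit.

(b) Let $(g_b)$ be as in (\ref{limMAR}). Run the mechanism of Lemma 4.5 and generate $\Gamma_1,\dots,\Gamma_p$. Then observe $\{J_k:k\in b\}$ with probability $g_b(\Gamma_1,\dots,\Gamma_p,(Z_{n,k})_{k\in b})$. These probabilities sum to $1$ a.s., because $(Z_{n,k})$ has a conditional density. The holes, their interpolated values and $(Z_{n,k})_{k\in b}$ are determined by observed values. So each contribution to $P(S_n=A\mid X_{R_n})$ is a function of $X_A$, and the mechanism is MAR. It is sequential if $B$ is. Since $u\sigma(L)\to\sqrt v$, Lemma 4.5(b),(c) show that the laws in (\ref{match}) agree in the limit. Thus every law in $\mathcal C_v$ is attainable.

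Conversely, let $S_n$ be any MAR mechanism, with functions $g_A$. Compute $J_1,\dots,J_p$ and $\cO_n$ from the same field, and put $B=\{k:J_k\in S_n\}$. Then
$$P(B=b\mid X_{R_n})=\sum_{A:\ \{k:J_k\in A\}=b}g_A(X_A).$$
The right side has the form $G_b((Z_{n,k})_{k\in b})$, where $G_b$ is an $\cO_n$-measurable random function. The conditional law of $(Z_{n,k})$ is equivalent to Lebesgue measure. Hence, a.s., $\sum_bG_b(z_b)=1$ for almost every $z\in\mathbb R^p$.

We may therefore replace $(Z_{n,k})$ by a standard normal vector $Z$, independent of $\cO_n$ and $\Gamma$, and draw $B$ with probabilities $G_b(Z_b)$. By Lemma 4.5(c), this changes the joint law by $o(1)$ in total variation. The new set $B$ satisfies (\ref{limMAR}) with
$$g_b(\Gamma_1,\dots,\Gamma_p,z_b)=E[G_b(z_b)\mid\Gamma_1,\dots,\Gamma_p].$$
By Lemma 4.5(b), the Prokhorov distance between the laws in (\ref{match}) tends to $0$. So every attainable law lies in the closed set $\mathcal C_v$.

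If $S_n$ is sequential, then, given $U$ and $\cO_n$, it inspects the coordinates of $Z$ sequentially. Both $U$ and the data generating $\cO_n$ can be simulated from $\Gamma_1,\dots,\Gamma_p$ and independent randomness. Hence the new set $B$ is sequential as well. \hfill$\Box$

\textbf{Proof of Corollary 3.1.} If $\gamma=\infty$, Theorem 2.1(a) gives $q=1-E\Lambda$, and independent thinning gives every constant. If $\gamma=0$, apply Theorem 3.3(a) to the independent thinning with deletion probability $q(s)$.

Let $0<\gamma<\infty$, and let $B$ satisfy (\ref{limMAR}). The mean measure of $\{\Gamma_k:k\in[p]\setminus B\}$ has a density $\psi_0\le1$. Since $P(k\notin B\mid\Gamma,Z)$ does not depend on $Z_k$,
$$E\sum_{k\in[p]\setminus B}\phi(\zeta_k)=\int\psi_0(x)\,E\phi\big(xe^{v/2-\sqrt vZ_1}\big)\,dx=\int\phi(s)\,E\psi_0\big(se^{v/2+\sqrt vZ_1}\big)\,ds .$$
The second equality uses a change of variable and a shift of the Gaussian mean. This is the stated form, with $\psi(x)=\psi_0(xe^{v/2})$.

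The form persists on $\mathcal C_v$. Indeed, $\{0\le\psi\le1\}$ is weak$^*$ compact in $L^\infty$, and mean measures converge because each $\Pm$ is dominated by a unit rate Poisson process. Conversely, for a given $\psi_0$, omit each $k\le p$ independently with probability $\psi_0(\Gamma_k)$, and let $p\to\infty$. Theorem 3.3(b) completes the proof. \hfill$\Box$

\end{document}
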